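\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Using Stochastic Tendency to Measure Dispersion from Ranks Alone: Optimal Rates for Two Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank methods for dispersion, from the Ansari--Bradley test to the overlap index, also react to differences in location. Unequal medians are therefore regarded as an obstacle. We show that, for symmetric distributions, they are what allows ranks to measure dispersion accurately. Let $\delta$ be the standardized difference of the medians, $\rho$ the log ratio of the interquartile ranges, and $N$ the total sample size. We assume comparable group sizes, bounded $\delta$ and $\rho$, and densities that are bounded above and away from zero on a sufficiently large central interval. For two arbitrary symmetric shapes, the minimax error of rank estimators has the exact order $\min\{1,|\delta|+1/(|\delta|\sqrt N)\}$. This holds for $\rho$ and also for the two standardized distribution functions on a central interval. Near smooth densities with $\rho\ne0$, and for $N^{-1/2}\ll\delta\ll N^{-1/4}$, an explicit counting estimator is asymptotically normal and efficient among rank estimators. For a common unknown symmetric shape, the exact order for $\rho$ is $N^{-1/2}H/\log H$, where $H=e+|\rho|/(|\delta|+N^{-1/2})$. For fixed $\delta$ and $\rho\ne0$, this is the parametric rate if the medians differ and $1/\log N$ if they agree. We also characterize the ROC curves of symmetric pairs and construct rank based confidence intervals with finite sample coverage.
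\end{abstract}

\section{Introduction}

The relative effect $\theta=P(X<Y)$ is the basic functional of two-sample rank statistics. It describes a stochastic tendency, but not a difference in dispersion. Beck, Langthaler and Bathke \cite{beck} therefore pair it with the overlap index $I_2$ of \cite{parkinson}, so that users can tell these two kinds of difference apart. The two readings interfere, however. For $N(0,1)$ and $N(1,1)$, whose dispersions are identical, they report $I_2=0.3645$, well below the neutral value $1/2$.

The difficulty is an old one. It also affects the Ansari--Bradley statistic \cite{ansari} and its use in the Lepage test \cite{lepage}. Moses \cite{moses} argued that no rank test of dispersion can be satisfactory without strong restrictions, such as equal or known medians; see \cite{witting} for a survey. The usual remedy is to subtract estimated centres before ranking \cite{fligner}. The result is no longer a function of the original ranks, and invariance under monotone changes of the measurement scale is lost. This leaves the question of how accurately dispersion can be measured by \emph{any} procedure that sees only the ranks, when the locations are unknown.

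We answer this question for symmetric distributions, the classical setting for nonparametric measures of dispersion \cite{bickel}. The starting point is the operation that defines the overlap index, namely pairing the quantiles of orders $t$ and $1-t$. For a symmetric distribution this pairing is the reflection at the median, and it can be carried out on ranks. Reflecting in one sample and then in the other gives a translation by twice the difference of the medians. Its iterates place equally spaced marks on the unobserved measurement scale. A stochastic tendency thus supplies a ruler.

Let $\delta$ be the standardized difference of the medians. A large $|\delta|$ gives a coarse ruler, and a small $|\delta|$ gives a noisy one. For comparable group sizes, bounded parameters, and two-sided bounds on the densities over a central interval, we prove that the resulting error $\min\{1,|\delta|+1/(|\delta|\sqrt N)\}$ is the exact minimax rate when the two shapes are arbitrary. If they are equal but unknown, the ruler can be subdivided. We obtain the exact rate in this model as well, uniformly over bounded shifts and log scale ratios. For a fixed scale ratio different from one, it ranges from $1/\log N$ at equal medians to $N^{-1/2}$ at any fixed nonzero shift. Equal medians, the traditional setting for rank tests of dispersion, are thus the worst case for estimating its size.

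The closest earlier work is that of Levine \cite{levine72,levine76}. For exactly known curves, he studied the existence and uniqueness of a transformation giving them a common shape, by means of the group that the curves generate. The identification statement in Theorem \ref{thm:range}(d) is an application of his idea. Equally spaced marks are familiar from measurement theory \cite{krantz}, and iterated quantile transformations are used for identification in \cite{dhault}. In statistical work on unknown transformations, the shape is typically taken to be known, as in the binormal ROC model \cite{hsieh} and in \cite{siegfried}, or a continuous covariate is available \cite{horowitz,kloodt}. We are not aware of earlier minimax results for dispersion based on the ranks of two samples of unknown shape.

Section \ref{sec:effects} introduces the effect measures. In Section \ref{sec:main} we determine what the ranks identify, derive the optimal rates, and study the counting estimator. Section \ref{sec:ci} treats confidence intervals. The proofs are in the Appendix.

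\section{Nonparametric Effect Measures}\label{sec:effects}

We observe independent samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$, and put $N=n+m$. All population distribution functions are continuous and strictly increasing on $\R$. A \emph{rank estimator} is a function of the ranks in the pooled sample. Its distribution depends only on the ROC curve $R=G\circ F^{-1}$. Let $\cH$ be the group of increasing bijections of $\R$. Two pairs have the same ROC curve exactly when one is the image of the other under some $\psi\in\cH$.

\begin{definition}
We call $D(t)=1-R(t)-R(1-t)$, $0<t<1$, the \emph{tendency profile}. The \emph{relative effect} and the \emph{overlap index} are
\[
\theta=\frac12+\int_0^{1/2}D(t)\,dt,\qquad I_2=2\int_0^{1/2}\bigl(R(1-t)-R(t)\bigr)\,dt .
\]
Exchanging $F$ and $G$ in $I_2$ gives $I_1$.
\end{definition}

\begin{definition}
Let $\cS$ be the set of pairs $(F,G)$ in which each distribution is symmetric about its own median. With medians $\mu_F,\mu_G$ and half interquartile ranges $q_F,q_G$, put
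\[
\delta=\frac{\mu_G-\mu_F}{q_F},\qquad \lambda=\frac{q_G}{q_F},\qquad \rho=\log\lambda .
\]
A pair is \emph{standardized} if $\mu_F=0$ and $q_F=1$. The \emph{common shape model} $\cL\subset\cS$ consists of the pairs that satisfy $G(x)=F((x-\delta)/\lambda)$ after a common affine standardization.
\end{definition}

\begin{remark}
Under symmetry, the influence of location on the overlap indices is explicit. Put $X^\circ=|X-\mu_F|$, $Y^\circ=|Y-\mu_G|$ and $\Delta=|\mu_G-\mu_F|$. Conditioning $I_2=P(|Y-\mu_F|<X^\circ)$ on the sign of $Y-\mu_G$ gives
\[
I_1+I_2=P(X^\circ+Y^\circ>\Delta),\qquad
I_2-I_1=P(X^\circ-Y^\circ>\Delta)-P(Y^\circ-X^\circ>\Delta).
\]
Hence $I_2\ge I_1$ whenever $X^\circ$ is stochastically larger than $Y^\circ$, whatever the locations. This indicates the direction of a dispersion effect. Its size is the subject of what follows.
\end{remark}

We shall use the maps
\[
s_F=F^{-1}\circ(1-F),\qquad s_G=G^{-1}\circ(1-G),\qquad T=s_G\circ s_F .
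\]
For a standardized pair in $\cS$ we have $s_F(x)=-x$, $s_G(x)=2\delta-x$ and $T(x)=x+2\delta$.

\section{Rank Based Inference for Dispersion with Unknown Locations}\label{sec:main}

\subsection{Range of the Effect Measures for a Given ROC Curve}

The lines $x=j$, $y=j$ and $x\pm y=2j+1$, $j\in\Z$, divide the plane into points, open segments and open triangles. We call these sets \emph{cells}. Each triangle is half of a unit square.

\begin{theorem}\label{thm:range}
\begin{enumerate}
\item[(a)] A ROC curve is that of a pair in $\cS$ if and only if its tendency profile is everywhere positive, everywhere negative, or identically zero. Its sign is then the sign of $\delta$.
\item[(b)] Consider a pair in $\cS$ with $\delta\neq0$. Over all pairs in $\cS$ with the same ROC curve, the point $(1/|\delta|,\lambda/|\delta|)$ ranges over exactly one whole cell.
\item[(c)] If $\delta=0$, the ROC curve determines the sign of $\rho$ and nothing more about $\rho$. This holds in $\cS$ and in $\cL$.
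\item[(d)] In $\cL$, the ROC curve determines $\rho$ whenever $\delta\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:range}.
\end{proof}

For example, the ROC curve of any symmetric pair with $\delta=0.3$ and $\lambda=2$ implies $7/4<\lambda<7/3$. With $\delta=0$ it would imply only $\lambda>1$. By (a), symmetry is a mild restriction on the ROC curve. In particular, every pair with $G<F$ everywhere becomes symmetric on a suitable measurement scale. The parameters $\delta$ and $\rho$ then refer to such a scale.

\begin{remark}
Symmetry cannot be omitted in (d). If $Y$ is distributed as $p+\lambda(X-p)$ with $\lambda\ne1$, the map $x\mapsto\operatorname{sgn}(x-p)|x-p|^\beta$, $\beta>0$, preserves the ranks and gives a location-scale pair with scale ratio $\lambda^\beta$.
\end{remark}

\subsection{Optimal Rates of Estimation}

Fix $\alpha\in(0,1/4]$, $\nu_0>0$ and $B\ge2$, and assume $\min(n,m)\ge\nu_0N$. Let $L$ be a sufficiently large constant depending only on $B$. Fix any $K\ge K_0$, where $K_0$ also depends only on $B$.

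\begin{definition}
A standardized pair in $\cS$ is \emph{regular} if $|\delta|\le B$, $|\rho|\le B$, and both distributions have densities between $1/K$ and $K$ on $[-L,L]$.
\end{definition}

Regularity involves no smoothness or moment condition. Every standardized symmetric pair with positive continuous densities is regular for suitable $B$ and $K$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with constants depending only on $\alpha,\nu_0,B,K$.

The \emph{minimax error} $e_N(\mathcal P)$ of a class $\mathcal P$ is the infimum of all $x$ for which some rank estimator $\check\rho$ satisfies $P(|\check\rho-\rho|>x)\le\alpha$ throughout $\mathcal P$. We define $e_N^*(\mathcal P)$ in the same way for rank estimators of the standardized pair itself, with loss
\[
\sup_{|x|\le2e^B}\bigl(|\check F(x)-F(x)|+|\check G(x)-G(x)|\bigr).
\]
To describe how these errors depend on the parameters, let $d,r\in[0,B/2]$, put $w=d+N^{-1/2}$, and set
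\begin{align*}
\cS_N(d)&=\{\text{regular pairs with }|\delta-d|\le w/2\},\\
\cL_N(d,r)&=\{(F,G)\in\cS_N(d)\cap\cL:\ |\rho-r|\le(r+N^{-1/2})/2\}.
\end{align*}

\begin{theorem}[Arbitrary symmetric shapes]\label{thm:S}
Uniformly in $N$ and $d$,
\[
e_N(\cS_N(d))\asymp e_N^*(\cS_N(d))\asymp w+\frac1{w\sqrt N}.
\]
\end{theorem}

\begin{theorem}[Common symmetric shape]\label{thm:L}
Let $\kappa(x)=(e+x)/\log(e+x)$. Uniformly in $N$, $d$ and $r$,
\[
e_N(\cL_N(d,r))\asymp \frac1{\sqrt N}\,\kappa\Bigl(\frac{r}{d+N^{-1/2}}\Bigr).
\]
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:S} and \ref{thm:L}]
Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

The estimators attaining these rates do not depend on $d$ or $r$. The upper bounds are proved for both signs of $\delta$ and $\rho$.

\begin{remark}[Consistency region]
For arbitrary shapes, the minimax error tends to zero exactly when $d\to0$ and $d\sqrt N\to\infty$. The location difference must be small but detectable. The ranks then recover both distribution functions on the central interval, up to a common affine map. The best rate is $N^{-1/4}$, attained at $d\asymp N^{-1/4}$. For a common shape, the rate is parametric exactly when $r\lesssim d+N^{-1/2}$.
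\end{remark}

\subsection{Asymptotic Distribution of a Counting Estimator}

For arbitrary shapes, the ruler gives an explicit estimator. Replace the data by their pooled ranks. Choose continuous, strictly increasing distribution functions $\tilde F$ and $\tilde G$ within $1/n$ and $1/m$ of the two empirical distribution functions. With $\tilde T=s_{\tilde G}\circ s_{\tilde F}$, call the points
\[
\tilde T^{\,j}\bigl(\tilde F^{-1}(1/2)\bigr),\qquad j\in\Z,
\]
\emph{marks}. Let $M_F$ and $M_G$ be the numbers of marks between the quartiles of $\tilde F$ and of $\tilde G$, respectively. We set
\[
\hat\rho=\log(M_G/M_F),
\]
and $\hat\rho=0$ if either count is zero or infinite.

Let $f$ and $g$ be positive, even, continuously differentiable densities with upper quartiles $1$ and $\lambda\ne1$, and let $n/N\to\nu\in(0,1)$. A sequence of standardized pairs in $\cS$, with parameters $\delta_N$ and $\rho_N$, is \emph{admissible} if its densities converge to $f$ and $g$ locally uniformly and
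\[
\delta_NN^{1/2}\to\infty,\qquad \delta_NN^{1/4}\to0 .
\]
Put $k=\mathbf 1_{[0,1]}-\lambda^{-1}\mathbf 1_{[0,\lambda]}$ and
\[
A_f(x)=\int_0^x\frac{k(|y|)}{2f(y)}\,dy,\qquad
A_g(x)=\int_0^x\frac{k(|y|)}{2g(y)}\,dy,\qquad
v=\frac1\nu\int A_f^2f+\frac1{1-\nu}\int A_g^2g .
\]

\begin{theorem}\label{thm:clt}
\begin{enumerate}
\item[(a)] Along every admissible sequence, $\delta_N\sqrt N(\hat\rho-\rho_N)$ converges in distribution to $\mathcal N(0,v)$.
\item[(b)] For every sequence of rank estimators $\check\rho$ and every $x>0$,
\[
\sup\ \limsup_{N\to\infty}P\bigl(\delta_N\sqrt N\,|\check\rho-\rho_N|>x\bigr)\ge P\bigl(|\mathcal N(0,v)|>x\bigr),
\]
where the supremum is over admissible sequences. This remains true if $\delta_N$ is prescribed up to a factor $1+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:clt}.
\end{proof}

In this range, counting marks is therefore optimal among all rank procedures, including the constant.

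\section{Distribution-Free Confidence Intervals}\label{sec:ci}

We invert Kolmogorov bands, as in \cite{donoho}, while leaving the measurement scale free. Put
\[
\eps_N=\Bigl(\frac{\log(4/\alpha)}{2\min(n,m)}\Bigr)^{1/2}.
\]
Let $\hat F_n,\hat G_m$ be the empirical distribution functions. Let $\cC_N$ be the set of standardized pairs $(F_1,G_1)\in\cS$ for which there is a $\psi\in\cH$ with
\[
\|\hat F_n-F_1\circ\psi\|_\infty\le\eps_N,\qquad \|\hat G_m-G_1\circ\psi\|_\infty\le\eps_N .
\]
Let $J_\cS$ and $J_\cL$ be the smallest intervals containing the values of $\rho$ on $\cC_N$ and on $\cC_N\cap\cL$. Their construction does not use $B$, $L$ or $K$.

\begin{theorem}\label{thm:ci}
\begin{enumerate}
\item[(a)] Both intervals depend only on the ranks. For all sample sizes, their coverage probability is at least $1-\alpha$ on all of $\cS$ and all of $\cL$, respectively.
\item[(b)] Let $\min(n,m)\ge\nu_0N$. There is a constant $C$ such that, for every regular pair with $|\delta|\ge CN^{-1/2}$, with probability at least $1-\alpha$,
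\begin{align*}
|J_\cS|&\le C\Bigl(|\delta|+\frac1{|\delta|\sqrt N}\Bigr)&&\text{if }|\delta|\le1/C,\\
|J_\cL|&\le CN^{-1/2}\kappa(|\rho/\delta|)&&\text{if the pair is in }\cL .
\end{align*}
\item[(c)] Suppose that a rank based interval has coverage at least $1-\alpha$ on $\cS_N(d)$ or on $\cL_N(d,r)$. For some pair in that class, with probability at least $1/4$, its length is at least a constant times the rate in Theorem \ref{thm:S} or \ref{thm:L}, respectively.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

\section{Discussion}

Stochastic tendency and overlap were combined in \cite{beck} because they respond to different alternatives. Our results give a second reason to consider them together. For symmetric distributions, the tendency provides the unit in which ranks measure dispersion, and its size determines the attainable accuracy.

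The results have limitations. We assume continuous distributions with full support, and the interpretation of $\rho$ depends on symmetry on the scale of interest. The rates refer to densities with two-sided bounds, and smoothness assumptions may improve them. In the common shape model, the rate-optimal estimator is defined through $\cC_N$. We have not studied its computation or the optimal constant. The confidence intervals are conservative, and we have not examined their small sample behaviour numerically. Extensions to ties and to nearly symmetric distributions would be useful for applications.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:range}}\label{app:range}

\begin{lemma}\label{lem:straight}
Let $s$ be a continuous decreasing involution of $\R$ with $s(x)>-x$ for all $x$. Let $x_0>0$ be its fixed point and put $\omega(x)=s(-x)$. There is a $\chi\in\cH$ that is the identity on $[-x_0,x_0]$ and satisfies $\chi\circ\omega=\chi+2x_0$. It is odd, and $\chi\circ s=2x_0-\chi$.
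\end{lemma}
\begin{proof}
We have $\omega(-x_0)=x_0$ and $\omega(x)>x$ for all $x$. Since $\omega$ has no fixed point, the adjacent intervals $\omega^j([-x_0,x_0])$, $j\in\Z$, cover $\R$. Put $\chi(\omega^jy)=y+2jx_0$ for $|y|\le x_0$. The identity $-\omega^j(y)=\omega^{-j}(-y)$ shows that $\chi$ is odd. Hence $\chi(s(x))=\chi(\omega(-x))=2x_0-\chi(x)$.
\end{proof}

The image of $F$ under $\psi\in\cH$ is symmetric about $\mu$ exactly when $\psi\circ s_F=2\mu-\psi$. Reflecting both distributions changes the signs of $D$ and $\delta$, so the negative cases need no separate treatment.

(a) For $x=F^{-1}(t)$ we have $D(t)=G(s_Gx)-G(s_Fx)$. For a symmetric pair this has the sign of $\delta$. Conversely, transform a given pair so that $F$ is symmetric about $0$. If $D\equiv0$, then $s_G=s_F$, so $G$ is symmetric too. If $D>0$, apply Lemma \ref{lem:straight} with $s=s_G$. The resulting $\chi$ makes both distributions symmetric.

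(b) Rescale all pairs under consideration so that their medians are $0$ and $1$. The point in question is then $(x,y)=(q_F,q_G)$. The pairs with the given ROC curve are the images under those $\psi\in\cH$ that commute with the reflections at $0$ and $1$. Such a $\psi$ fixes the integers and commutes with $\langle z\rangle=\operatorname{dist}(z,2\Z)$. Its restriction to $[0,1]$ is an arbitrary increasing bijection of that interval. It sends $(x,y)$ to $(\psi(x),\psi(1+y)-1)$.

Two points are therefore equivalent exactly when their respective coordinates have the same position relative to the integers and $\langle x\rangle-\langle1+y\rangle$ has the same sign. On each unit square this difference is affine. It vanishes on the one diagonal where $x+y$ or $x-y$ is an odd integer. Thus the equivalence classes are the cells.

(c) The sign of $\rho$ is that of $3/4-R(3/4)$. For a standardized pair, the maps $\operatorname{sgn}(x)|x|^\beta$, $\beta>0$, preserve both models and replace $\rho$ by $\beta\rho$.

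(d) Normalize as in (b), and let the second pair have scale ratio $\lambda_1$. Then $\psi(x+2)=\psi(x)+2$. Since $\psi$ conjugates the two maps $G^{-1}\circ F$, also $\psi(1+\lambda x)=1+\lambda_1\psi(x)$. Hence $\psi(x+2\lambda)=\psi(x)+2\lambda_1$. As $\psi(x)-x$ is periodic and thus bounded, $\lambda=\lambda_1$. \qed

\subsection{Proof of the Upper Bounds and of Theorem \ref{thm:ci}(a),(b)}\label{app:upper}

Put $M=20Be^{2B}$. The first lemma is a quantitative version of the last argument.

\begin{lemma}\label{lem:slope}
There are $c,C>0$, depending only on $B$, with the following property. Let $0<\tau\le2B$, $0\le\varrho\le2B$ and $0<\eps\le c\tau$. Let $\varphi\in\cH$, $\tau_1\in\R$, and let $V_1$ be an affine map with slope $e^{\varrho_1}$. Suppose that, for both signs,
\begin{equation}\label{eq:steps}
|\varphi(x\pm\tau_1)-\varphi(x)\mp\tau|\le\eps,\qquad
|\varphi(V_1^{\pm1}x)-e^{\pm\varrho}\varphi(x)|\le\eps
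\end{equation}
whenever $|\varphi(x)|\le M$. Then $|\varrho_1-\varrho|\le C\eps\,\kappa(\varrho/\tau)$.
\end{lemma}
\begin{proof}
Put $x_0=\varphi^{-1}(0)$ and take $c\le1/10$. Then \eqref{eq:steps} implies $\tau_1>0$. Below we first choose a large constant $C_1$ and then decrease $c$.

\emph{Case $\varrho>C_1\eps$.} Define
\[
H_0=e+\varrho/\tau,\quad J=\lceil(\log H_0)/\varrho\rceil,\quad H=e^{J\varrho},\quad l=\lceil1/(H\tau)\rceil,
\]
and put $t=Hl\tau$ and $t_1=e^{J\varrho_1}l\tau_1$. Then $H_0\le H\le e^{2B}H_0$ and $1\le t\le1+8Be^{2B}$.

Start from an $x$ with $|\varphi(x)|\le2B+1$. Apply $V_1^{-1}$ a total of $J$ times, add $\tau_1$ a total of $l$ times, and then apply $V_1$ a total of $J$ times. The result is $x+t_1$. If the errors in \eqref{eq:steps} were zero, the values of $\varphi$ along this path would stay in $[-M+1,M-1]$ and end at $\varphi(x)+t$. Each error is multiplied by the slopes of the later steps. At every stage, the accumulated error is therefore at most
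\[
E=\frac{2H\eps}{1-e^{-\varrho}}+Hl\eps\le C_0\Bigl(\frac\eps\varrho+\frac\eps\tau\Bigr),
\]
with $C_0$ depending only on $B$. Choose $C_1$ and $c$ so that $E\le1/2$. By induction, \eqref{eq:steps} then applies at each step, and $|\varphi(x+t_1)-\varphi(x)-t|\le E$.

Now use the identity
\[
\int_{x_0}^{x_0+\tau_1}\bigl(\varphi(x+t_1)-\varphi(x)\bigr)dx
=\int_{x_0}^{x_0+t_1}\bigl(\varphi(x+\tau_1)-\varphi(x)\bigr)dx .
\]
The left integrand is within $E$ of $t$, and the right integrand is within $\eps$ of $\tau$. Consequently
\[
J|\varrho_1-\varrho|=\Bigl|\log\frac{t_1/\tau_1}{t/\tau}\Bigr|\le2\Bigl(E+\frac\eps\tau\Bigr)\lesssim\frac{\eps H_0}{\varrho}.
\]
Since $J\varrho\ge\log H_0$, the claim follows.

\emph{Case $\varrho\le C_1\eps$.} Let $U$ be whichever of $V_1,V_1^{-1}$ has slope $e^{|\varrho_1|}$. While $|\varphi|\le M$, an application of $U$ changes $\varphi$ by at most $C_2\eps$. Put $j=\lfloor1/(8C_2\eps)\rfloor$, which is of order $1/\eps$ if $c$ is small, and put $l=\lceil1/\tau\rceil$. If $e^{j|\varrho_1|}\ge2$, monotonicity gives
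\[
2l\tau(1-c)-\tfrac18\le\varphi(U^jx_0+2l\tau_1)\le\varphi\bigl(U^j(x_0+l\tau_1)\bigr)\le l\tau(1+c)+\tfrac18 .
\]
This contradicts $l\tau\ge1$. Hence $|\varrho_1|\le(\log2)/j\lesssim\eps$, which suffices.
\end{proof}

Call two pairs $(F,G)$ and $(F_1,G_1)$ \emph{$\eps$-close} if $\|F\circ\varphi-F_1\|_\infty\le\eps$ and $\|G\circ\varphi-G_1\|_\infty\le\eps$ for some $\varphi\in\cH$. This relation is symmetric. Quantities belonging to the second pair carry the index $1$.

\begin{lemma}\label{lem:stab}
There is a constant $c>0$ such that the following holds whenever a regular pair $(F,G)$ is $\eps$-close to a standardized pair $(F_1,G_1)\in\cS$.
\begin{enumerate}
\item[(i)] If $\eps\le c|\delta|$ and $|\delta|\le c$, then
\[
|\rho_1-\rho|+\sup_{|x|\le2e^B}\bigl(|F_1(x)-F(x)|+|G_1(x)-G(x)|\bigr)\lesssim|\delta|+\eps/|\delta| .
\]
\item[(ii)] If $\eps\le c|\delta|$ and both pairs are in $\cL$, then $|\rho_1-\rho|\lesssim\eps\kappa(|\rho/\delta|)$.
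\item[(iii)] If $\eps>c|\delta|$ and both pairs are regular and in $\cL$, then $|\rho_1-\rho|\lesssim\eps\kappa(|\rho|/\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\eps$ is small, since otherwise (iii) is trivial and (i), (ii) are void. Put $W=G^{-1}\circ(1-F)$ and $V=W\circ W$. In $\cL$ we have
\[
W(x)=\delta-\lambda x,\qquad V(x)=p+\lambda^2(x-p),\qquad p=\delta/(1+\lambda).
\]
Closeness gives $|G(\varphi(W_1x))-G(W(\varphi x))|\le2\eps$. By the lower bound on the density, the two arguments of $G$ differ by at most $2K\eps$, provided that $|W(\varphi x)|\le L-1$. The same reasoning applies to $W^{-1}$, $s_F$ and $s_G$. Composing these estimates, with $L$ large in terms of $B$, yields
\begin{equation}\label{eq:conj}
|\varphi(U_1x)-U(\varphi x)|\lesssim\eps\qquad\text{whenever }|\varphi(x)|\le2M .
\end{equation}
This holds for $U=T^{\pm1}$, and in $\cL$ also for $U=V^{\pm1}$. Similarly, $\varphi$ maps the medians and quartiles of the second pair to within $O(\eps)$ of those of the first.

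(i) By \eqref{eq:conj}, $\delta_1$ has the sign of $\delta$. Temporarily rescale the second pair, and $\varphi$ with it, so that its medians are $0$ and $\delta$. Induction gives $\varphi(2j\delta)=2j\delta+O((|j|+1)\eps)$ for $|2j\delta|\le M$. Put $E=|\delta|+\eps/|\delta|$. By monotonicity, $\varphi(x)=x+O(E)$ for $|x|\le M-1$. Thus $q_{F_1}=1+O(E)$ and $q_{G_1}=\lambda+O(E)$, which bounds $\rho_1-\rho$. For $|x|\le2e^B$, the standardized distribution function satisfies
\[
F_1(q_{F_1}x)=F(\varphi(q_{F_1}x))+O(\eps)=F(x)+O(E),
\]
and likewise for $G_1$.

(ii) Apply Lemma \ref{lem:slope} to $\varphi-p$, with $\tau=2|\delta|$, $\varrho=2|\rho|$ and a constant multiple of $\eps$. If $\delta<0$, use the inverses of $T,T_1$. If $\rho<0$, use the inverses of $V,V_1$.

(iii) We have $F_1(\delta_1)=F(\delta)+O(\eps)=1/2+O(\eps)$. Hence $\delta$, $\delta_1$, $p$ and $p_1$ are all $O(\eps)$. The density bounds for $F$ and $F_1$ also give a constant $C_3$ with
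\begin{equation}\label{eq:bilip}
x\asymp\varphi(x)\qquad\text{whenever }C_3\eps\le\varphi(x)\le1/2 .
\end{equation}
Put $\varrho=2|\rho|$, and suppose first that $\varrho/\eps$ is large. Let $U\in\{V,V^{-1}\}$ have slope $e^{-\varrho}$, and let its counterpart $U_1$ have slope $e^{-\varrho_1}$. Take $x_0=\varphi^{-1}(1/4)\asymp1$ and $J=\lfloor\log(\varrho/\eps)/(2\varrho)\rfloor$. Iterating \eqref{eq:conj} gives
\[
\varphi(U_1^Jx_0)=\tfrac14e^{-J\varrho}+O(\eps/\varrho)\asymp e^{-J\varrho},
\]
because $e^{-J\varrho}\ge(\eps/\varrho)^{1/2}$. By \eqref{eq:bilip},
\[
e^{-J\varrho_1}(x_0-p_1)=U_1^Jx_0-p_1\asymp e^{-J\varrho}.
\]
Therefore $|\varrho_1-\varrho|\lesssim1/J\lesssim\varrho/\log(\varrho/\eps)$, as required.

Finally, let $|\rho|\lesssim\eps$. If $|\rho_1|/\eps$ is large, the same bound with the pairs exchanged gives $|\rho_1-\rho|\le|\rho_1|/2$, so that $|\rho_1|\le2|\rho|$. In either case $|\rho_1|\lesssim\eps$.
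\end{proof}

Two data sets with the same pooled ranks are related by an element of $\cH$. Hence $\cC_N$ depends only on the ranks, and we may take the true pair to be standardized. The inequality $P(\|\hat F_n-F\|_\infty>x)\le2e^{-2nx^2}$ of \cite{massart} shows that, with probability at least $1-\alpha$, both empirical distribution functions are within $\eps_N$ of the true ones. On this event the true pair lies in $\cC_N$, and it is $2\eps_N$-close to every member of $\cC_N$. Together with Lemma \ref{lem:stab}(i),(ii), this proves Theorem \ref{thm:ci}(a),(b).

As an estimator, choose for each rank configuration a regular member of $\cC_N$, or of $\cC_N\cap\cL$. Use a fixed regular pair if there is none. Here $2\eps_N\asymp N^{-1/2}$, and $|\delta|+N^{-1/2}\asymp w$ on $\cS_N(d)$. The upper bounds of Theorem \ref{thm:S} follow from (i) when its conditions hold. Otherwise the asserted rate is of order one, and the losses are bounded. The upper bound of Theorem \ref{thm:L} follows from (ii) and (iii), since $\kappa$ is increasing and $\kappa(Cx+C)\lesssim\kappa(x)$ for every fixed $C$. \qed

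\subsection{Proof of the Lower Bounds and of Theorem \ref{thm:ci}(c)}\label{app:lower}

We use Le Cam's two-point method. Write $d_H$ for the Hellinger distance. Implicit constants in the constructions depend only on $B$, and $\gamma>0$ is a small constant chosen last.

Suppose that, after applying an element of $\cH$ to one of two pairs, their respective components are at Hellinger distance $O(\gamma N^{-1/2})$. For small $\gamma$, the two laws of the ranks are then at total variation distance at most $1/4$. Under one of the pairs, any estimator errs by at least $|\rho_1-\rho|/2$ with probability at least $3/8>\alpha$. Under the first pair, an interval of level $1-\alpha$ contains both values with probability at least $3/4-2\alpha\ge1/4$. Also, the distance between two regular pairs in the loss defining $e_N^*$ is $\gtrsim|\rho_1-\rho|$, by the lower bound on the densities. It therefore suffices to construct such pairs with $|\rho_1-\rho|$ of the asserted order.

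\medskip\noindent\textbf{Arbitrary shapes.}
Let $X$ be centred normal with upper quartile $1$. Since $w+1/(w\sqrt N)\asymp d+1/(w\sqrt N)$, we treat these last two terms separately.

For $d>0$, choose $\lambda\in[1,1+2d]$ such that $\xi_2=\sin(\pi(d+\lambda)/d)$ equals $\pm1$ and $\xi_1\xi_2\le0$, where $\xi_1=\sin(\pi/d)$. Take the laws of $X$ and $d+\lambda X$, and their images under $x\mapsto x+\gamma d\sin(\pi x/d)$. This map commutes with the reflections at $0$ and $d$. After standardization, both pairs are in $\cS_N(d)$. Their rank laws coincide, and
\[
|\rho_1-\rho|=|\log(1+\gamma d\xi_2/\lambda)-\log(1+\gamma d\xi_1)|\gtrsim\gamma d .
\]

For the other term, let $u$ be odd, smooth and compactly supported, with $u(1)=0$ and $u(2)=1$. Put $\eta=\gamma/(w\sqrt N)\le\gamma$ and $\psi(x)=x+\eta u(x)$. Compare the laws of $X$ and $d+2X$ with those of $\psi(X)$ and $d+\psi(2X)$. Both pairs are in $\cS_N(d)$, with scale ratios $2$ and $2+\eta$. Applying $\psi$ to the first pair makes the first components equal. The maps $y\mapsto\psi(d+y)$ and $y\mapsto d+\psi(y)$ agree outside a fixed compact set and differ by $O(\eta d)$ in $C^1$. Their derivatives are close to one, and their second derivatives are bounded. The second components are therefore at Hellinger distance $O(\eta d)=O(\gamma N^{-1/2})$.

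\medskip\noindent\textbf{Common shape.}
If $r<w$, the asserted rate is of order $N^{-1/2}$. Two normal pairs with shift $d$ and log scale ratios $r$ and $r+\gamma N^{-1/2}$ suffice. Now let $r\ge w$ and put
\begin{gather*}
\lambda=e^r,\qquad p=\frac d{1+\lambda},\qquad H=e+\frac rw,\qquad b=H^{-2},\\
a=\gamma N^{-1/2},\qquad \eta=\frac a{w\log H},\qquad \lambda_1=\lambda^{1+\eta}.
\end{gather*}
Then $\eta\le a/w\le\gamma$ and $\eta\log(1/b)=2a/w$. Moreover,
\[
\log\lambda_1-\log\lambda=\eta r\gtrsim\gamma N^{-1/2}\kappa(r/w).
\]
A power map centred at $p$ changes $\lambda$ to $\lambda_1$, but it destroys symmetry. We construct a shape for which symmetry can be restored at Hellinger distance $O(a)$. Unless stated otherwise, the estimates below are on $[-4L,4L]$.

\emph{Step 1: a smoothed power map.} Fix a smooth even function $\vartheta$ that is nondecreasing on $[0,\infty)$, vanishes near $0$, and equals $1$ on $[1,\infty)$. Put
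\[
\Psi(y)=y\exp\Bigl(\eta\int_1^{|y|}\vartheta(t/b)\,\frac{dt}t\Bigr),\qquad h=\log\Psi',\qquad \psi(x)=\Psi(x-p).
\]
For $|y|\ge b$ we have $\Psi(y)=\operatorname{sgn}(y)|y|^{1+\eta}$. The function $h$ is even and nondecreasing in $|y|$ on all of $\R$, and
\begin{equation}\label{eq:h}
|h(y)|\lesssim\frac aw,\qquad |h'(y)|\lesssim\frac\eta{|y|+b},\qquad |h''(y)|\lesssim\frac\eta{(|y|+b)^2}.
\end{equation}

\emph{Step 2: straightening two reflections.} Put $\mu=a-\Psi(p)$, $s=\psi^{-1}\circ(2\mu-\psi)$ and $\omega(x)=s(-x)$. Then
\[
\psi(\omega x)-\psi(x)=2a+\int_{x-p}^{x+p}\Psi'-\int_{-p}^p\Psi' .
\]
This is at least $2a$ on all of $\R$, because $\Psi'$ is nondecreasing in $|y|$. By \eqref{eq:h} and $p\le w$, it is $O(a)$ on our compact interval. Hence $\omega(x)-x\asymp a$ there. The fixed point $x_0=\psi^{-1}(\mu)$ of $s$ also satisfies $x_0\asymp a$. Let $\chi$ be the map of Lemma \ref{lem:straight}. Since $\omega'(-x_0)=-s'(x_0)=1$, it is $C^1$ and piecewise smooth. We claim that
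\begin{equation}\label{eq:chi}
\chi'\asymp1,\qquad |(\log\chi')'|\lesssim1/b .
\end{equation}

By oddness it suffices to consider $x=\omega^jy$ with $j\ge1$ and $y\in J_0=[-x_0,x_0]$. With $y_i=\omega^iy$,
\[
\log\chi'(x)=-\sum_{i=0}^{j-1}\log\omega'(y_i),\qquad \log\omega'(y)=h(y+p)-h(\omega(y)-p).
\]
We use Denjoy's distortion argument (see \cite{katok}). The intervals $\omega^iJ_0$ do not overlap. The oscillation of the sum over $y\in J_0$ is therefore at most the total variation of $\log\omega'$, which is $O(1)$. The average of $(\omega^j)'$ over $J_0$ is $|\omega^jJ_0|/|J_0|\asymp1$. This proves $\chi'\asymp1$.

It follows that $dy_i/dx=\chi'(x)/\chi'(y_i)\asymp1$, and so
\[
|(\log\chi')'(x)|\lesssim\sum_{i<j}|(\log\omega')'(y_i)| .
\]
Consecutive points $y_i$ are at distance $\asymp a$. If $b\le w$, the bound on $h'$ shows that this sum is
\[
\lesssim\eta/b+(\eta/a)\log(1/b)=\eta/b+2/w\lesssim1/b .
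\]
If $b>w$, the points $y+p$ and $\omega(y)-p$ are within $O(w)$ of $y$. Then \eqref{eq:h} gives $|\omega'(y)-1|\lesssim w\eta/(|y|+b)$ and $|(\log\omega')'(y)|\lesssim w\eta/(|y|+b)^2$. The sum is now $\lesssim w\eta\,(b^{-2}+(ab)^{-1})\lesssim1/b$, since $w\eta\le a\le b$. This proves \eqref{eq:chi}.

\emph{Step 3: the two pairs.} Choose $\sigma\asymp1$ such that $\chi(1)$ is the upper quartile of $\mathcal N(0,\sigma^2)$. Define $X$ and $X^*$ by
\[
\chi(X)\sim\mathcal N(0,\sigma^2),\qquad \chi(X^*)\sim\mathcal N(x_0,\sigma^2).
\]
Then $d_H(X,X^*)\lesssim a$, and $X$ is symmetric about $0$ with upper quartile $1$. As $\chi\circ s=2x_0-\chi$, the law of $X^*$ is invariant under $s$. Thus $Z=\psi(X^*)$ is symmetric about $\mu$.

The first pair consists of the laws of $X$ and $d-\lambda X$. The second consists of the laws of $Z$ and $-\lambda_1Z$. Both are in $\cL$, with log scale ratios $r$ and $(1+\eta)r$. The half interquartile range of $Z$ is $1+O(\gamma)$, and the medians of the second pair differ by
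\[
(1+\lambda_1)(\Psi(p)-a)=d+O(\gamma w).
\]
By \eqref{eq:h} and \eqref{eq:chi}, both standardized pairs lie in $\cL_N(d,r)$ if $\gamma$ is small and $K_0$ is large.

\emph{Step 4: comparison.} Applying $\psi^{-1}$ to the second pair gives the laws of $X^*$ and $d-\lambda\zeta(X^*)$, where
\[
\zeta(p+y)=p+y_*/\lambda,\qquad y_*=\Psi^{-1}(\lambda_1\Psi(y)).
\]
By the triangle inequality, it remains to show that $d_H(X,\zeta(X))\lesssim a$.

For $|y|\ge b$ we have $\zeta(p+y)=p+y$. For $0<|y|<b$, the bound $1\le y\Psi'(y)/\Psi(y)\le1+\eta$, valid for all $y\neq0$, gives $r\le\log(y_*/y)\le(1+\eta)r$. With $x=p+y$ and \eqref{eq:h}, we obtain
\[
|\zeta(x)-x|\lesssim\eta rb,\qquad \log\zeta'(x)=\eta r+h(y)-h(y_*)=O(\eta r).
\]
By \eqref{eq:chi}, the logarithm of the density $f_X$ of $X$ has Lipschitz constant $O(1/b)$. Hence $f_X(\zeta(x))\zeta'(x)/f_X(x)$ is $1+O(\eta r)$ on an interval of length $2b$ and equals $1$ elsewhere. Therefore
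\[
d_H^2(X,\zeta(X))=d_H^2(\zeta^{-1}(X),X)\lesssim b\eta^2r^2\le\frac{a^2r^2}{H^2w^2}\le a^2 .
\]
This completes the proofs of Theorems \ref{thm:S}, \ref{thm:L} and \ref{thm:ci}. \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}

We begin with a deterministic expansion. Let $(F_N,G_N)$ be admissible. Let $F_N^*,G_N^*$ be continuous, strictly increasing distribution functions such that
\[
\sqrt N(F_N^*-F_N)\to u_1,\qquad \sqrt N(G_N^*-G_N)\to u_2
\]
uniformly, where $u_1,u_2$ are bounded and continuous. Solving $F_N^*(y)=1-F_N^*(x)$ for $y$ gives, locally uniformly,
\[
s_{F_N^*}(x)=-x-N^{-1/2}\Bigl(\frac{u_1(x)+u_1(-x)}{f(x)}+o(1)\Bigr).
\]
The analogous expansion for $G_N^*$ has leading term $2\delta_N-x$. Their composition is
\begin{equation}\label{eq:T}
T_N^*(x)=x+2\delta_N+2N^{-1/2}\bigl(z(x)+o(1)\bigr),
\end{equation}
where
\[
z(x)=\frac{u_1(x)+u_1(-x)}{2f(x)}-\frac{u_2(x)+u_2(-x)}{2g(x)} .
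\]

Form the marks of $(F_N^*,G_N^*)$. By \eqref{eq:T}, the gap $\Delta$ following a mark $x$ satisfies
\[
2\delta_N=\Delta\Bigl(1-\frac{z(x)+o(1)}{\delta_N\sqrt N}\Bigr).
\]
Summing over the marks in an interval $I$, contained in a fixed compact set, gives
\[
2\delta_N\,\#\{\text{marks in }I\}=|I|+O(\delta_N)-\frac{\int_Iz+o(1)}{\delta_N\sqrt N}.
\]
The two interquartile intervals converge to $[-1,1]$ and $[-\lambda,\lambda]$. Their lengths are $2$ and $2e^{\rho_N}$, up to $O(N^{-1/2})$. Since $\delta_N^2\sqrt N\to0$ and $z$ is even, the log ratio $\rho_N^*$ of the counts satisfies
\begin{equation}\label{eq:exp}
\delta_N\sqrt N(\rho_N^*-\rho_N)\to\int_0^\infty k(x)z(x)\,dx .
\end{equation}

(a) Transfer $\tilde F$ and $\tilde G$ to the data scale by an element of $\cH$ that matches ranks and observations. This does not change the counts. By Donsker's theorem and the almost sure representation theorem, \eqref{eq:exp} applies with
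\[
u_1=\nu^{-1/2}B_1\circ F_0,\qquad u_2=(1-\nu)^{-1/2}B_2\circ G_0 .
\]
Here $B_1,B_2$ are independent Brownian bridges, and $F_0,G_0$ have densities $f,g$. For $x,y\ge0$, the even part of $B_1\circ F_0$ has covariance $\frac14P(|X|>\max(x,y))$, where $X\sim F_0$. Its integral against $k/f$ therefore has variance $\int A_f^2f$. The same calculation for $G_0$ shows that the limit is $\mathcal N(0,v)$.

(b) Start from $F_N=F_0$ and $G_N=G_0(\cdot-\delta_N)$. Let $\bar A_f,\bar A_g$ be $A_f,A_g$ multiplied by the indicator of $[-\ell,\ell]$, and let $\bar v$ be the corresponding value of $v$. For fixed $t\in\R$ and large $N$, define $F_N^*,G_N^*$ by the densities
\[
f(x)\Bigl(1-\frac{t\bar A_f(x)}{\nu\sqrt N}\Bigr),\qquad
g(x-\delta_N)\Bigl(1+\frac{t\bar A_g(x-\delta_N)}{(1-\nu)\sqrt N}\Bigr).
\]
The functions $\bar A_f,\bar A_g$ are bounded and odd. These experiments are thus locally asymptotically normal in $t$, with information $\bar v$. Here
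\[
u_1(x)=\frac t\nu\int_{|x|}^\infty\bar A_ff,\qquad u_2(x)=-\frac t{1-\nu}\int_{|x|}^\infty\bar A_gg .
\]
By Fubini's theorem, the limit in \eqref{eq:exp} equals $t\bar v$.

The perturbed pairs are not symmetric, but their rank laws are those of an admissible sequence. Indeed, $T_N^*(x)-x$ equals $2\delta_N$ outside a fixed compact set and is positive on that set by \eqref{eq:T}. As in the proof of Theorem \ref{thm:range}(a), the pair is made symmetric by $F_0^{-1}\circ F_N^*$, followed by the map $\chi$ of Lemma \ref{lem:straight}. Because $f$ and $g$ are positive and $C^1$, the maps $F_0^{-1}\circ F_N^*$ and $T_N^*$ have one-sided derivatives $1+O(N^{-1/2})$ on compact sets. There, $\chi'$ is a product of $O(1/\delta_N)$ such factors, so it tends to one uniformly. After standardization, the symmetric pairs therefore have densities converging locally uniformly to $f,g$, and shifts $\delta_N(1+o(1))$.

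On the symmetric scale the marks are exactly equally spaced. Hence the parameter $\rho_{N,t}$ of the symmetric pair equals $\rho_N^*+O(\delta_N)$, and
\[
\delta_N\sqrt N(\rho_{N,t}-\log\lambda)\to t\bar v .
\]
We now apply the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vdvw}. For a locally asymptotically normal family with information $\bar v$ and a parameter with normalized derivative $\bar v$, it bounds the local asymptotic maximal risk below by the risk of $\mathcal N(0,\bar v)$. Use the loss $\mathbf 1\{|\cdot|>x'\}$ with $x'>x$, which absorbs the factor $1+o(1)$ in the shifts. Letting $x'\downarrow x$ and $\ell\to\infty$ proves (b). \qed

\end{document}
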